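# On Learning Tree-Structured Sigmoid Belief Networks from Inputs and Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A sigmoid belief network is a neural network whose hidden units fire at random. We determine when tree-structured networks of this kind can be learned from independent input bits and the output alone. Let $\lambda$ bound the total weight entering a unit, including the range of its bias if the bias is random. We give an algorithm that learns the conditional distribution of the output to error $\varepsilon$ in time $(n/\varepsilon)^{e^{O(\lambda)}}$. The tree is unknown, its depth and fan-in are unrestricted, and no nondegeneracy is assumed. The doubly exponential dependence on $\lambda$ is necessary for statistical query algorithms, which include ours: they need time $n^{e^{\Omega(\lambda)}}$ already at depth two. With constant biases they need time $n^{\Omega(\lambda/\log\lambda)}$. In either model, therefore, polynomial-time statistical query learning is possible exactly when $\lambda$ is bounded.

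## 1 Introduction

Sigmoid belief networks (Neal, 1992) are among the oldest deep latent variable models, but little is known about learning them efficiently. Even on a tree, the learner faces three difficulties:

- No hidden unit is observed, and no hidden unit is a function of what is observed.
- A unit may combine arbitrarily many others, so its conditional probability table cannot be enumerated.
- Different trees may define almost the same distribution, so the true tree cannot always be recovered.

In this paper, we overcome all three for networks of bounded $\ell_1$ width under any product distribution. Our main structural result is that a logistic unit with more than about $\lambda e^{2\lambda}$ relevant incoming edges always reveals itself in low-order moments. Smaller units can be ambiguous, but we show that the ambiguity does not affect prediction. Conversely, a unit with about $e^{\lambda/4}$ inputs can hide a parity behind a linear function. These two facts determine the exponent of the running time up to a constant power.

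The closest earlier result is that of Schapire (1994). He learns probabilistic read-once formulas built from products and affine maps under product distributions, which covers AND and OR gates with noisy wires. Like him, we discard weak inputs and look for structure in low-order derivatives. A logistic unit does not in general decompose into his gates. For deterministic threshold trees, Hancock et al. (1994) use membership queries, Golea et al. (1992) treat binary weights, and Klivans et al. (2004) treat read-once intersections and majorities of halfspaces. Kernel methods learn $\ell_1$-bounded deterministic networks of constant depth (Zhang et al., 2016). We know of no earlier polynomial-time algorithm for sigmoid belief trees of unrestricted depth and fan-in.

Our setting also differs from that of latent tree models (Cryan et al., 2001; Mossel and Roch, 2006), where each variable has a single cause and correlations between leaves reveal the tree. Here the leaves are independent. Fully observed Ising models of width $\lambda$ can be learned in time $e^{O(\lambda)}\mathrm{poly}(n)$ (Klivans and Meka, 2017). Hidden variables are known to encode sparse parities when several of them share the same inputs (Bresler et al., 2019). Our lower bound needs no such sharing.

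## 2 Background: Sigmoid Belief Trees and the Learning Problem

A *sigmoid belief tree* is a finite rooted tree whose nodes are inputs and units. Inputs are leaves carrying distinct coordinates of $x\in\{0,1\}^n$, and some coordinates may be unused. We call the nodes that feed a unit its *children*. A unit may have none. Given the bits $Y_c$ of its children, unit $v$ outputs $Y_v=1$ with probability

$$\sigma\Big(B_v+\sum_c w_cY_c\Big),\qquad \sigma(u)=\frac1{1+e^{-u}}.$$

The biases $B_v$ are unobserved random variables, independent of each other and of $x$. The usual model has constant biases. We allow random ones because they arise whenever an input is left unobserved.

The tree has *width* at most $\lambda$ if each $B_v$ takes values in an interval of length at most $\lambda-\sum_c|w_c|$. The position of this interval is unrestricted. We assume $\lambda\ge1$.

The learner sees independent pairs $(x,y)$. The input $x$ has an unknown product distribution with mean $p$, and $y$ is the output of the root. Given $\lambda$ and $\varepsilon\le1/2$, the learner must return an efficiently computable $h$ with $\|h-f\|_2\le\varepsilon$, where $f(x)=P(y=1\mid x)$. A *statistical query* (SQ) algorithm uses the data only through estimates, to a stated tolerance, of expectations of $[-1,1]$-valued functions of $(x,y)$ (Kearns, 1998).

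Let $M_v$ be the set of inputs below $v$, and call $g_v(x)=P(Y_v=1\mid x)$ the *message* of $v$. The children of a unit are independent given $x$, so exact inference is a forward pass:

$$g_v=G_v\big((g_c)_c\big),\qquad G_v(q)=\mathbb E\,\sigma\Big(B_v+\sum_cw_cY_c\Big),\quad Y_c\sim\mathrm{Bern}(q_c).$$

Each $G_v$ is multilinear. Hence $f$ and all messages extend to multilinear functions on $[0,1]^n$, and setting $x_i=p_i$ averages out input $i$. We write $f_i$ and $f_{ij}$ for partial derivatives. The expression $f(x_C,p)$ means that the coordinates outside $C$ are set to their means.

## 3 The Construction of a Tree from Low-Order Moments

Fix the parameters

$$r=\lceil15\lambda e^{2\lambda}\rceil+2,\qquad \delta=\frac{\varepsilon^2e^{-3\lambda}}{100n},\qquad \eta=\delta^5,\qquad \tau=\delta^{C_0r},$$

where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ do not depend on $C_0$, except in running times and tolerances. Note that $n,r\le1/\delta$.

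In a complete graph with colored edges, a *module* is a nonempty vertex set $C$ such that $ik$ and $jk$ have the same color whenever $i,j\in C$ and $k\notin C$. We use the modular decomposition theorem (Ehrenfeucht and Rozenberg, 1990; Ehrenfeucht et al., 1994). It gives, in polynomial time, a tree of modules whose root is the whole vertex set and whose leaves are the singletons. Every internal node $N$ is partitioned by its two or more children, and is of one of two kinds:

- *complete*: every union of its children is a module;
- *prime*: every module properly contained in $N$ lies within one child.

The construction has four steps.

a. Estimate $\mathrm{Cov}(x_i,y)$. Keep every input for which its magnitude is at least $2\delta$, and none for which it is below $\delta$. Complement inputs to make these covariances positive. From now on, $f$ is the conditional mean of $y$ given the retained inputs.

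b. For each pair of retained inputs, estimate the Taylor polynomial of degree $4r$ at $p$ of
$$\kappa_{ij}=\frac{f_{ij}}{f_if_j}.$$
The required accuracy is $\tau$ in the sum of absolute values of the coefficients.

c. Link two pairs when their estimates are within $2\tau$. Color each pair by its connected component under these links.

d. Compute the modular decomposition of this coloring. Replace each complete node by any binary tree on its children. Call the result $\mathcal T$.

Every node of $\mathcal T$ is a module. The reason to use $\kappa$ is the identity

$$\partial_k\log(f_i/f_j)=f_k(\kappa_{ik}-\kappa_{jk}).\tag{1}$$

The vanishing of the left side is the classical condition for $i$ and $j$ to be separable from $k$ (Leontief, 1947).

After step a, $f$ is still computed by a tree of width $\lambda$, and every node has a retained input below it (Appendix A). The rest of this section refers to that tree. Each $M_v$ is a module. However, the colors only test (1) to finite order at one point, so there may be other modules as well. Two theorems control them. Call a unit *large* if it has at least $r$ children, and *small* otherwise.

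**Theorem 3.1 (Rigidity of Large Units).** *If $i,j,k$ lie below three different children of a large unit, then $ij$, $ik$ and $jk$ have three different colors.*

The proof, in Appendix B, turns a repeated color into many approximate zeros of a bounded analytic function. The behavior of the logistic function at $-\infty$ limits how many there can be.

Thus only small units can be ambiguous. For those, the Taylor polynomials contain all the relevant information, and the test at $p$ extends to the whole cube. Appendix C proves the following.

**Theorem 3.2 (Approximate Separability).** *Let $C$ be a module, and let $x'$ assign values in $[0,1]$ to the inputs outside $C$. The ratios*

$$\frac{f_j(\xi,x')}{f_j(\xi,p)},\qquad j\in C,\ \xi\in[0,1]^C,$$

*are within a factor $e^\eta$ of one another. Moreover, each internal node of $\mathcal T$ either has fewer than $r$ children, or equals $M_v$ for a large unit $v$. In the second case its children are the sets $M_c$ for the children $c$ of $v$.*

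Informally, every node of $\mathcal T$ affects the output through one number, whether or not it corresponds to a unit of the network.

## 4 Implications and Extensions

The construction uses moments of order exponential in $\lambda$. Could a more careful learner use fewer? The next theorem shows that it cannot, at least with statistical queries.

**Theorem 4.1 (Necessity of Bounded Width).** *Fix $k\ge3$, let $n$ be sufficiently large, and let the inputs be uniform. Consider either of the following classes:*

1. *trees of depth two and width at most $1+4\ln(2k)$;*
2. *trees of depth three with constant biases and width $O(k\log k)$.*

*Any SQ algorithm that learns the class to error $n^{-3}$ with probability at least $1/2$ makes at least $n^{k/4}$ queries or uses tolerance below $n^{-k/4}$.*

In terms of width, these bounds are $n^{\Omega(e^{\lambda/4})}$ and $n^{\Omega(\lambda/\log\lambda)}$. The proof is in Appendix D. It chooses a bias distribution that makes a logistic unit exactly linear apart from a small parity term, and then hides the linear part among the other inputs.

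Independence of the inputs cannot be dropped either. Li et al. (2024) approximate the forward pass of a deterministic network on a tree by making $L$ copies of every subtree and dividing its weight by $L$. This operation preserves width, and in Appendix E we use it to prove the following.

**Theorem 4.2 (Hardness for Dependent Inputs).** *There is an absolute constant $\lambda_0$ with the following property. If trees of width $\lambda_0$ with constant biases are learnable in polynomial time under arbitrary input distributions, then so are Boolean formulas of polynomial size.*

Such a learner for formulas would invert RSA and factor Blum integers (Kearns and Valiant, 1994).

## 5 Application of the Theory: A Polynomial-Time Learning Algorithm

For each node $N$ of $\mathcal T$, define

$$z_N(x)=\mathbb E[y\mid x_N]-\mathbb Ey=f(x_N,p)-f(p).$$

We learn estimates $\hat z_N$ from the leaves upward. Each estimate takes values in a finite table. At an internal node $N$, with children $K$, the algorithm takes three steps. The parameters $d$, $\Lambda$ and $M$ are set in Appendix F.

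a. **Draw features.** Let $a_K$ be the largest absolute value in the table of $\hat z_K$, and let $A=\sum_Ka_K$. For each $0\le m\le d$, draw $M$ tuples $(K_1,\dots,K_m)$ with independent entries of law $a_K/A$. Each tuple gives the feature $\prod_t\hat z_{K_t}/a_{K_t}$. If $A=0$, use only $m=0$.

b. **Regress.** Fit $y-\mathbb Ey$ on these features by least squares, to excess loss $\eta^2$, with each coefficient bounded by $\Lambda/M$.

c. **Calibrate.** Clip the fit to $[-1,1]$, round it to a multiple of $\eta$, and call its level sets *cells*. Estimate their probabilities within $\eta^3$. On cells with estimated probability below $2\eta^3$, set $\hat z_N=0$. On every other cell, estimate the mean of $y-\mathbb Ey$ within $\eta$. Move this estimate toward zero by $\eta$, stopping at zero, to obtain $\hat z_N$.

At a leaf $\{i\}$ we run only step c, with cells $x_i=0$ and $x_i=1$. The final hypothesis is the estimate at the root plus an estimate of $\mathbb Ey$.

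Calibration keeps each estimate inside the unknown range of the function it estimates, at only an additive cost. On those ranges, the factors by which errors grow telescope along every path of $\mathcal T$. This is why depth does not appear in the guarantee, which is proved in Appendix F.

**Theorem 5.1 (Learning Sigmoid Belief Trees).** *For every sigmoid belief tree of width at most $\lambda$ and every product distribution on $\{0,1\}^n$, the algorithm returns $h$ with $\|h-f\|_2\le\varepsilon$ with probability at least $9/10$. It is an SQ algorithm whose running time and inverse tolerance are*

$$\big(ne^{\lambda}/\varepsilon\big)^{O(\lambda e^{2\lambda})}\le(n/\varepsilon)^{e^{O(\lambda)}}.$$

## 6 Conclusion, Limitations, and Future Work

We have shown that sigmoid belief trees of bounded width are learnable in polynomial time under product distributions. The optimal exponent for SQ algorithms is $e^{\Theta(\lambda)}$.

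The learner is improper: its hypothesis is a tree of regressions and lookup tables. Its exponent is also far too large for practical use. For constant biases we have shown that the SQ exponent must grow with $\lambda$, but have only placed it between $\Omega(\lambda/\log\lambda)$ and $e^{O(\lambda)}$. Closing this gap remains open, as does learning polytrees in which a hidden unit feeds several others.

## Appendix A: Basic Properties of the Construction

**Discarding inputs.** By the chain rule, $f_i$ is the product of the derivatives $\partial_cG_v$ along the path from $i$ to the root. Each factor has the form

$$\partial_cG_v(q)=\mathbb E[\sigma(U+w_c)-\sigma(U)],\qquad U=B_v+\sum_{c'\ne c}w_{c'}Y_{c'}.\tag{2}$$

Thus $f_i$ has constant sign and $|f_i|\le1$. Also $\mathrm{Cov}(x_i,y)=p_i(1-p_i)f_i(p)$. By the Efron–Stein inequality, averaging out the discarded inputs changes $f$ in squared $L_2$ norm by at most

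$$\sum_{i\text{ discarded}}p_i(1-p_i)\,\mathbb Ef_i^2\le2n\delta\le\varepsilon^2/50.\tag{3}$$

If no input remains, a constant hypothesis suffices.

Otherwise, consider a maximal subtree that contains no retained input, with root $c$. Delete it, and add $w_cY_c$ to the bias of the unit it feeds. This preserves the width and the joint law of $y$ and the retained inputs.

Next, complement nodes from the root downward to make all weights positive. This is possible because $1-\sigma(u)=\sigma(-u)$, and at the inputs it agrees with the signs chosen in step a.

**Lower bounds on derivatives.** We now have $p_i\in[\delta,1-\delta]$ and $f_i(p)\ge\delta$. The factors (2) lie in $(0,1]$, so at $p$ every product of factors along part of a path is at least $\delta$. In particular, every weight is at least $\delta$.

Since $|(\log\sigma')'|\le1$, equation (2) also gives the following.

> **(F)** For a fixed unit $v$, the numbers $\partial_cG_v(q)/w_c$, over all children $c$ and all $q$ in the unit cube, are within a factor $e^\lambda$ of one another.

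Each factor is at most $\tanh(\lambda/4)\le\exp(-2e^{-\lambda/2})$. Hence every retained input has depth at most $\frac12e^{\lambda/2}\ln(1/\delta)$. Applying (F) along its path gives

$$f_i(x)\ge\delta^{1+\lambda e^{\lambda/2}/2}\ge\delta^r\qquad\text{on the whole cube.}\tag{4}$$

**Colors.** Let $\|\phi\|$ be the sum of the absolute Taylor coefficients of $\phi$ at $p$, up to degree $4r$. This seminorm is submultiplicative.

The degree-$m$ parts of $f_i$ and $f_{ij}$ have norm at most $4(2n)^m$. By the geometric series, the degree-$m$ part of $1/f_i$ has norm $\delta^{-O(m+1)}$. So $\|f_i\|$, $\|f_{ij}\|$ and $\|1/f_i\|$ are all $\delta^{-O(r)}$. The identity $1/\phi-1/\tilde\phi=(\tilde\phi-\phi)/(\phi\tilde\phi)$ then shows that step b only needs the derivatives $\partial_Tf(p)$, for $|T|\le4r+2$, to accuracy $\tau\delta^{O(r)}$.

Each such derivative is a signed sum of the means $\mathbb E[y\mid x_T=\xi]$. The conditioning events have probability at least $\delta^{4r+2}$. Step b therefore takes $\delta^{-O(r)}$ statistical queries of tolerance $\delta^{O(r)}$.

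Pairs with identical $\kappa$ receive the same color. Pairs with the same color have their $\kappa$ within $4n^2\tau$ in $\|\cdot\|$.

For a node $v$, write $f=\alpha+\pi g_v$, where $\alpha$ and $\pi$ depend only on inputs outside $M_v$. For $i\in M_v$ and $k\notin M_v$ we have $\kappa_{ik}=\partial_k\pi/(\pi f_k)$, which does not depend on $i$. Hence **every $M_v$ is a module**.

**Lemma A.1.** *Let $u_1,\dots,u_s$, with $3\le s\le2r$, be nodes below a unit $v$ that have disjoint subtrees. Let $\Gamma(q_1,\dots,q_s)$ be the message of $v$ when they send the messages $q_t$ and all other inputs below $v$ are set to $p$. Put*

$$P=\Gamma_{13}\Gamma_2-\Gamma_{23}\Gamma_1,$$

*where subscripts denote derivatives. Suppose $i\in M_{u_1}$, $j\in M_{u_2}$, $k\in M_{u_3}$, and $ik$ and $jk$ have the same color. Then $|P|\le\tau\delta^{-O(r)}$ on $[0,1]^s$. If the sets $M_{u_t}$ cover $M_v$, then also $|\kappa_{ik}-\kappa_{jk}|\le\tau\delta^{-O(r)}$ on the whole cube.*

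*Proof.* Let

$$W=f_{ik}f_j-f_{jk}f_i=f_if_jf_k(\kappa_{ik}-\kappa_{jk}).$$

Then $\|W\|\le\tau\delta^{-O(r)}$. With the uncovered inputs below $v$ set to $p$, the chain rule gives

$$W=\pi^2\,(\partial_ig_{u_1})(\partial_jg_{u_2})(\partial_kg_{u_3})\,P(g_{u_1},\dots,g_{u_s}).\tag{5}$$

Choose one input below each $u_t$, using $i,j,k$ for the first three, and set every other input to $p$. The factor in front of $P$ becomes a constant that is at least $\delta^5$. Each $g_{u_t}$ becomes affine in its own variable, with slope at least $\delta$.

Since $\deg P\le2s\le4r$, the absolute coefficients of $P$ about $(g_{u_t}(p))_t$ sum to at most $\|W\|\delta^{-5-4r}$. This proves the first claim.

In the covering case, (5) holds on the whole cube, and the factor in front of $P$ is at most one. Dividing by $f_if_jf_k$ and using (4) proves the second claim. ∎

## Appendix B: A Proof of Rigidity by Counting Zeros

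We prove Theorem 3.1. Let $i,j,k$ lie below distinct children $a,b,c$ of a large unit $v$. Suppose, without loss of generality, that $ik$ and $jk$ have the same color.

Apply Lemma A.1 to $a,b,c$ and $r-3$ further children $c_1,\dots,c_{r-3}$. The polynomial $P$ is affine in $q_a$. Therefore

$$T:=-\partial_aP=\Gamma_a\Gamma_{abc}-\Gamma_{ab}\Gamma_{ac}\quad\text{satisfies}\quad\max_{[0,1]^r}|T|\le\tau\delta^{-O(r)}.\tag{6}$$

We show that this maximum is at least $\delta^{O(r)}$, which is a contradiction when $C_0$ is large.

**Reduction to one variable.** Let $b_0$ be the left end of the bias interval of $v$, so that the argument of its sigmoid lies in $[b_0,b_0+\lambda]$. We may assume $b_0\le0$. Otherwise, complement $v$ and all its children. This negates the argument, keeps the weights, and preserves both $\max|T|$ and the derivatives $\partial_cG_v$ at the mean messages.

Let $U$ be $B_v-b_0$ plus the weighted bits of the children that were not selected. Then $0\le U\le\lambda-w_a-w_b-w_c$. Put $\Phi(s)=\mathbb E\sigma(s+U)$, write $\Delta_a\Phi(s)=\Phi(s+w_a)-\Phi(s)$, and define

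$$\Psi=\frac{\Delta_a\Phi\cdot\Delta_a\Delta_b\Delta_c\Phi-\Delta_a\Delta_b\Phi\cdot\Delta_a\Delta_c\Phi}{w_a^2w_bw_c}.$$

For $0\le t\le r-3$, consider the corner of $[0,1]^r$ at which exactly $c_1,\dots,c_t$ equal one. There

$$T=w_a^2w_bw_c\,\Psi(s_t),\qquad s_t=b_0+w_{c_1}+\dots+w_{c_t}.\tag{7}$$

The $r-2$ points $s_t$ are $\delta$-separated and lie in $[b_0,\lambda]$.

**Analytic continuation.** Substitute

$$\zeta=e^s,\qquad\omega=\sigma(s+\lambda)=\frac{\zeta}{\zeta+e^{-\lambda}}.$$

The disc $|\omega|<1$ corresponds to the half-plane $\mathrm{Re}\,\zeta>-e^{-\lambda}/2$. On it, for every $u\in[0,\lambda]$, the function $\sigma(s+u)=\zeta e^u/(1+\zeta e^u)$ is analytic and has modulus below one. Its first three derivatives in $u$ are

$$\sigma-\sigma^2,\qquad\sigma-3\sigma^2+2\sigma^3,\qquad\sigma-7\sigma^2+12\sigma^3-6\sigma^4.$$

They are bounded by $2$, $6$ and $26$. The normalized differences in $\Psi$ are averages of these derivatives. Hence $\Psi$ is analytic on the disc, and $|\Psi|\le2\cdot26+6^2=88$.

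**The value at the center.** Near $\zeta=0$ we have $\Phi=m_1\zeta-m_2\zeta^2+\cdots$, where $m_l=\mathbb Ee^{lU}\ge1$. The operator $\Delta_a$ multiplies $\zeta^l$ by $e^{lw_a}-1$. In the numerator of $\Psi$ the $\zeta^2$ terms cancel, and the coefficient of $\zeta^3$ is

$$-m_1m_2(e^{w_a}-1)(e^{2w_a}-1)(e^{2w_b}-e^{w_b})(e^{2w_c}-e^{w_c}).$$

Its magnitude is at least $2w_a^2w_bw_c$. Since $\zeta=e^{-\lambda}\omega/(1-\omega)$, the function $H=\Psi/\omega^3$ is analytic on the disc and satisfies

$$|H|\le88,\qquad|H(0)|\ge2e^{-3\lambda}.$$

The first bound follows from the maximum principle.

**Counting approximate zeros.** Put $\omega_t=\sigma(s_t+\lambda)$. At the mean messages, $\delta\le\partial_aG_v\le\sigma(b_0+\lambda)$. So $\delta\le\omega_t\le\sigma(2\lambda)$. On this range $d\omega/ds=\omega(1-\omega)\ge\delta^2$, and hence the $\omega_t$ are $\delta^3$-separated.

By (7), $|H(\omega_t)|\le\delta^{-7}\max|T|$. Let $R$ be the Lagrange polynomial that interpolates $H$ at these points, and let $\mu$ be its maximum modulus on the closed disc. Then

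$$\mu\le r(2/\delta^3)^r\delta^{-7}\max|T|.$$

The function $H-R$ vanishes at every $\omega_t$. Dividing it by the Blaschke factors $(\omega-\omega_t)/(1-\omega_t\omega)$ and applying the maximum principle gives

$$2e^{-3\lambda}\le|H(0)|\le\mu+(88+\mu)\prod_t\omega_t.$$

Now $\sigma(2\lambda)\le\exp(-e^{-2\lambda}/2)$, so $88\prod_t\omega_t\le88e^{-7.5\lambda}\le e^{-3\lambda}$. It follows that $\mu\ge e^{-3\lambda}/2$. Thus $\max|T|\ge\delta^{O(r)}$, contradicting (6). ∎

## Appendix C: A Proof of Approximate Separability

**Lemma C.1.** *If $v$ is large and a module $C$ meets $M_v$, then either $C\supseteq M_v$ or $C\subseteq M_c$ for some child $c$ of $v$.*

*Proof.* Suppose $C$ has inputs below two children of $v$. By Theorem 3.1, it contains every input below every other child. Repeating the argument with one of those inputs shows that $C\supseteq M_v$.

Otherwise $C\cap M_v\subseteq M_c$ for one child $c$. Suppose $i\in C\cap M_c$ and $j\in C\setminus M_v$. Choose $k$ and $l$ below two other children. Since $C$ and $M_v$ are modules, the pairs $ik$, $jk$, $jl$ and $il$ have the same color. This contradicts Theorem 3.1. ∎

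**Lemma C.2.** *If $C$ is a module, $i,j\in C$ and $k\notin C$, then $|\kappa_{ik}-\kappa_{jk}|\le\tau\delta^{-O(r)}$ on the whole cube.*

*Proof.* Let $v$ be the lowest common ancestor of $i,j,k$. If $i$ and $j$ lie below the same child of $v$, then $\kappa_{ik}=\kappa_{jk}$ by Appendix A.

Otherwise, exchanging $i$ and $j$ if necessary, the child containing $j$ contains neither $i$ nor $k$. Let $u$ be the lowest common ancestor of $i$ and $k$. Every unit on the path from $u$ to $v$ has $i\in C$ and $k\notin C$ below it, and none of its children has both $i$ and $j$ below it. By Lemma C.1, all these units are small.

If $u=v$, apply Lemma A.1 to all the children of $v$.

If $u\ne v$, let $u=v_0,\dots,v_h=v$ be the units on the path that have at least two children, so that $h\le n$. Put $i_0=i$ and $i_h=j$. For $0<t<h$, choose an input $i_t$ whose lowest common ancestor with $k$ is $v_t$.

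Every pair $i_tk$ has the color of $jk$. This is immediate when $i_t\in C$. When $i_t\notin C$, the modules $M_u$, $C$ and $M_{v_t}$ show in turn that $i_tk$, $i_ti$, $i_tj$ and $kj$ have the same color.

Now apply Lemma A.1 to each triple $(i_t,i_{t+1},k)$. For the nodes, use the children of $v_t$ and the children of $v_{t+1}$ that are off the path. There are fewer than $2r$ of them, and they cover $M_{v_{t+1}}$. Summing over $t$ proves the lemma. ∎

*Proof of Theorem 3.2.* Put $\rho_j(\xi)=\log\big(f_j(\xi,x')/f_j(\xi,p)\big)$. Integrate (1) in the coordinates outside $C$. By Lemma C.2,

$$|\rho_i(\xi)-\rho_j(\xi)|\le n\tau\delta^{-O(r)}\qquad\text{for all }i,j\in C.$$

By multilinearity, $\rho_j$ does not depend on $\xi_j$. We can therefore pass between any two pairs $(j,\xi)$ with at most $n+1$ changes of index, altering each coordinate of $\xi$ while it is the current index. The total change in $\rho$ is at most $n(n+1)\tau\delta^{-O(r)}\le\eta$.

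For the second assertion, the nodes obtained from complete nodes have two children. So let $N$ be prime, and let $v$ be the lowest unit with $N\subseteq M_v$. For each child $c$ of $v$, the set $N\cap M_c$ is empty or is a module properly contained in $N$. It therefore lies within one child of $N$, and $N$ has at most as many children as $v$.

If $v$ is small, we are done. If $v$ is large, Lemma C.1 gives $N=M_v$ and puts each child of $N$ inside some $M_c$. The two partitions then coincide. ∎

## Appendix D: A Proof of the Lower Bound Using Quadrature

Gaussian quadrature was used to match moments in SQ lower bounds by Diakonikolas et al. (2017). We apply it in the variable $\sigma(u)$, so that $k$ nodes occupy an interval of length only $O(\log k)$ in $u$. Write $\chi_i=2x_i-1$ and $\chi_S=\prod_{i\in S}\chi_i$.

**Lemma D.1.** *For each $k\ge3$ there are random variables $B,B'$ and a weight $0<w\le1/(2k)$ such that:*

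1. *$\Phi(s)=\mathbb E\sigma(B+s)$ satisfies $\Phi''(0)=\dots=\Phi^{(k)}(0)=0$;*
2. *$\mathbb E\sigma\big(B'+w\sum_{i\le k}\chi_i\big)=c_0+c_1\sum_{i\le k}\chi_i+c_k\chi_{[k]}$ for every $\chi\in\{\pm1\}^k$, with $c_k\ne0$.*

*Both variables can be supported in $[-2\ln(2k),2\ln(2k)]$. Alternatively, each can be a constant plus a weighted sum of $k$ independent bits, with weights $O(\log k)$.*

*Proof.* Let $s_j$ and $\alpha_j$ be the nodes and weights of the $k$-point Gauss–Legendre rule on $[0,1]$, and let $\ell_j$ be the Lagrange basis. The rule is exact to degree $2k-1$. Hence

$$\int\ell_j=\int\ell_j^2=\alpha_j,\qquad\int s\,\ell_j^2=\alpha_js_j.$$

Expansion in Legendre polynomials gives $\max Q^2\le k^2\int Q^2$ whenever $\deg Q<k$. Taking $Q=\ell_j$ yields $\alpha_j\ge k^{-2}$ and $|\ell_j|\le k$. It also shows that at most half of $\int\ell_j^2$ comes from $[0,1/(2k^2)]$, so $s_j\ge1/(4k^2)$. By symmetry, $1-s_j\ge1/(4k^2)$. The points $u_j=\sigma^{-1}(s_j)$ therefore satisfy

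$$|u_j|\le2\ln(2k),\qquad\sigma'(u_j)\ge\frac1{8k^2}.$$

The derivative $\sigma^{(m)}$ equals $\sigma'$ times a polynomial in $\sigma$ of degree exactly $m-1$. So there is an invertible matrix $A$ with

$$\sigma'(u)\,\ell_j(\sigma(u))=\sum_{m=1}^kA_{jm}\sigma^{(m)}(u).$$

Integrating over $\mathbb R$ gives $A_{j1}=\alpha_j$. Define

$$\phi_m^w(u)=w^{-m}\,\mathbb E_\chi\Big[\sigma\Big(u+w\sum_{i\le k}\chi_i\Big)\chi_1\cdots\chi_m\Big].$$

As $w\to0$, this converges to $\phi_m^0:=\sigma^{(m)}$.

Put $\theta=1/(2000k^7)$. For every sufficiently small $w\ge0$, we will find a positive measure $\nu$ with

$$\int\sum_mA_{jm}\phi^w_m\,d\nu=\theta(A_{j1}+wA_{jk})\qquad(1\le j\le k).\tag{8}$$

This is equivalent to $\big(\int\phi_m^w\,d\nu\big)_m=\theta(1,0,\dots,0,w)$. After normalizing $\nu$, the case $w=0$ gives $B$. A small $w>0$ gives $B'$, because the function in claim 2 is symmetric and its level-$m$ Fourier coefficients are proportional to $w^m\int\phi_m^w\,d\nu$.

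Let $t$ range over the box $\prod_j[\theta\alpha_j/2,\,3\theta\alpha_j/2]$, and put $o_j=t_j/\sigma'(u_j)$. Then $\sum_jo_j\le12k^2\theta$. We define $\nu_t$ in one of two ways.

- For bounded support, put mass $o_j$ at $u_j$.
- For independent bits, define $\Delta$ by $e^{-\Delta}=\theta/(10k^3)$. For each $J\subseteq[k]$, put mass $\prod_{j\in J}o_j$ at $-\Delta+\sum_{j\in J}(\Delta+u_j)$. After normalization this is the law of $-\Delta$ plus a weighted sum of independent bits with odds $o_j$. The weights $\Delta+u_j$ are $O(\log k)$.

At $w=0$, the left side of (8) is $t_j+E_j$. In the first case $E_j=0$. In the second, $E_j$ comes from the sets $J$ of size other than one, so

$$|E_j|\le k\big(e^{-\Delta}+(12k^2\theta)^2\big)\le\frac{\theta}{4k^2}\le\frac{\theta\alpha_j}4.$$

Consider the continuous map that adds to $t$ the right side of (8) and subtracts the left side. At $w=0$ its $j$th coordinate is within $\theta\alpha_j/4$ of $\theta\alpha_j$. For small $w$ it therefore maps the box into itself. Brouwer's theorem gives a fixed point, which solves (8). ∎

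*Proof of Theorem 4.1.* For each $S\subseteq[n]$ of size $k$, create a hidden unit $Y$ with argument $B'+w\sum_{i\in S}\chi_i$. Give the root the argument

$$B+n^{-2}\Big(Y-c_0+c_1\sum_{i\notin S}\chi_i\Big).$$

With biases of bounded support, this tree has depth two and width at most $1+4\ln(2k)$. With the other choice, realize each independent bit as a childless unit. All biases are then constant, the depth is three, and the width is $O(k\log k)$.

The term added to $B$ is $O(1/n)$. Taylor's theorem and Lemma D.1 show that the resulting target is, uniformly in $x$,

$$f^S=f^0+\beta\chi_S+O_k(n^{-k-1}),$$

where

$$f^0=\Phi(0)+\frac{\Phi'(0)c_1}{n^2}\sum_{i=1}^n\chi_i,\qquad\beta=\frac{\Phi'(0)c_k}{n^2}\ne0.$$

The function $f^0$ does not depend on $S$, and it takes values in $[0,1]$ for large $n$.

We finish with the Fourier argument of Blum et al. (1994). Answer every query $\psi$ as if the target were $f^0$. Put $D(x)=\psi(x,1)-\psi(x,0)$. The true expectation under $f^S$ differs from our answer by $\beta\widehat D(S)+O_k(n^{-k-1})$. By Parseval's identity, our answer is valid at tolerance $n^{-k/4}$ for all but $16n^{k/2}$ sets $S$.

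Thus $n^{k/4}$ queries exclude at most $16n^{3k/4}$ sets, a vanishing fraction of $\binom nk$. For large $n$, distinct targets are more than $2n^{-3}$ apart, so the hypothesis is accurate for at most one of them. For uniformly random $S$, the success probability tends to zero. ∎

## Appendix E: A Proof of Hardness Using Replication

We prove Theorem 4.2. The reduction must generate labels with exactly the right law. We therefore need a tree whose output probability depends only on the value of the formula.

By Barrington (1989), a formula $F$ of polynomial size can be written as a product of $2^D=\mathrm{poly}(n)$ elements of $S_5$, each determined by one input bit. The product equals a fixed element exactly when $F(x)=1$. Arrange the product as a balanced binary tree.

For each node $v$ of this tree and each $\gamma\in S_5$, we build a unit $U_{v,\gamma}$ that detects whether the product at $v$ is $\gamma$. At a leaf, this event is a literal or a constant. We give the unit argument $16$ when it holds and $-16$ otherwise.

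At an internal node with halves $v'$ and $v''$, we use the replication step of Li et al. (2024), in which every copy includes its entire subtree.

- For each $h\in S_5$, a unit $A_h$ receives $L$ copies each of $U_{v',h}$ and $U_{v'',h^{-1}\gamma}$. Its weights are $32/L$ and its bias is $-48$.
- The unit $U_{v,\gamma}$ receives $L$ copies of each $A_h$. Its weights are $32/L$ and its bias is $-16$.

The width is at most $\lambda_0=3840$.

Suppose the children of a unit each differ from their intended values with probability at most $10^{-3}$. They do so independently given $x$, and the expected number of errors is at most $0.12L$. For a large constant $L$, Hoeffding's inequality shows that fewer than $L/4$ errors occur, except with probability $5\cdot10^{-4}$. The argument then has the intended sign and magnitude at least $8$. Since $\sigma(-8)<5\cdot10^{-4}$, the error bound $10^{-3}$ holds at every unit by induction.

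Next, the firing probability of $U_{v,\gamma}$ depends only on the height of $v$ and on whether its product is $\gamma$. This also follows by induction. If the product is $\gamma$, one $A_h$ has both of its conditions true and the others have none. If it is not, exactly two of the $A_h$ have one condition true and the others have none. Each unit treats its children symmetrically, so the claim passes to $U_{v,\gamma}$.

The final tree has $N=\mathrm{poly}(n)$ leaves. Following Kearns et al. (1987), repeat each input bit $N$ times and give every leaf its own copy. From an example $(x,F(x))$ we can generate a label with exactly the required law. To do so, run a tree of the same height on a fixed product that gives the answer $F(x)$. A hypothesis with $L_2$ error $\varepsilon$, thresholded at $1/2$, then predicts $F$ with error $O(\varepsilon^2)$. ∎

## Appendix F: A Proof of the Learning Guarantee

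For a node $K$ of $\mathcal T$, let $J_K=[z_K(\mathbf 0),z_K(\mathbf 1)]$. By monotonicity, this is the range of $z_K$ on the cube. It contains zero, lies in $[-1,1]$, and has length at least $\delta$.

For an internal node $N$, let $F_N$ be the multilinear function on $\prod_KJ_K$ whose corner values are the values of $z_N$ when each child block is all zeros or all ones. For a child $K$ of $N$, let $L_K$ be the maximum of $|\partial F_N/\partial z_K|$ on this box.

**Lemma F.1.** *For every $x$, $\;|z_N(x)-F_N((z_K(x))_K)|\le2n\eta$. The product of the numbers $L_K$ along the path from any node to the root is at most $3/\delta$.*

*Proof.* Fix $K$ and values $x'$ outside $K$, and let $\beta$ be the smallest of the ratios in Theorem 3.2. For $\xi\le\xi'$ coordinatewise, integration along the segment gives

$$\beta\big(z_K(\xi')-z_K(\xi)\big)\le f(\xi',x')-f(\xi,x')\le e^\eta\beta\big(z_K(\xi')-z_K(\xi)\big).\tag{9}$$

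Put $\theta=(z_K(\xi)-z_K(\mathbf 0))/|J_K|\in[0,1]$. Applying (9) to $(\mathbf 0,\xi)$ and to $(\mathbf 0,\mathbf 1)$ yields

$$\big|f(\xi,x')-(1-\theta)f(\mathbf 0,x')-\theta f(\mathbf 1,x')\big|\le e^\eta-1\le2\eta.$$

Make this replacement for one child of $N$ at a time. Each replacement is a convex combination, so the errors add. This proves the first claim.

By multilinearity, $L_K$ is attained at a corner. So $L_K=(f(\mathbf 1,x')-f(\mathbf 0,x'))/|J_K|$ for some $x'$ that is Boolean on $N\setminus K$ and equals $p$ outside $N$. By (9),

$$L_K\le e^\eta\frac{f_i(\xi,x')}{f_i(\xi,p)}\qquad\text{for every }i\in K\text{ and every }\xi.$$

Fix $i$ in the first node of the path. Let $x$ equal $p$ on that node, and let it equal the maximizing corner on each successive difference $N\setminus K$. These sets are disjoint, so the ratios telescope. The product is at most $e^{n\eta}f_i(x)/f_i(p)\le3/\delta$. ∎

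The next lemma uses polynomial approximation of the sigmoid, as in Shalev-Shwartz et al. (2011). The additional point is that the unknown scales of the hidden messages can be replaced by the single observed number $A$.

**Lemma F.2.** *Suppose that $a_K\ge0$, that $a_K$ or $-a_K$ lies in $J_K$ for each child $K$ of $N$, and that $A=\sum_Ka_K>0$. Then on its box $F_N$ is within $\eta$ of a polynomial*

$$\tilde F(z)=\sum_{m=0}^d\ \sum_{K_1,\dots,K_m}b_{K_1\dots K_m}\prod_{t=1}^m\frac{z_{K_t}}A,\qquad|b_{K_1\dots K_m}|\le\Lambda,$$

*where $d=O(r\log(1/\delta))$ and $\Lambda=\delta^{-O(r)}$.*

*Proof.* If $N$ has fewer than $r$ children, take $\tilde F=F_N$. Its Taylor coefficients at zero are at most $(2/\delta)^r$ in magnitude, and $A\le r$.

Otherwise, by Theorem 3.2, $N=M_v$ and its children are the sets $M_c$. Put $\bar q_c=g_c(p)$, and let $\pi\le1$ be the coefficient of $g_v$ in $f$, evaluated at $p$. Then

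$$F_N=\pi\big(G_v(q)-G_v(\bar q)\big),\qquad z_{M_c}=\pi\,\partial_cG_v(\bar q)\,(q_c-\bar q_c).$$

Points of the box correspond to vectors $q$ in the unit cube.

The function $s\mapsto\mathbb E\sigma(B_v+s)$ is analytic and bounded by one for $|\mathrm{Im}\,s|\le\pi/2$. A function bounded by one in the Bernstein ellipse of parameter $\varrho$ has a degree-$d'$ approximation with error $2\varrho^{-d'}/(\varrho-1)$ (Trefethen, 2013, Theorem 8.2). Here we may take $\varrho=1+\pi_0/\lambda$ for an absolute constant $\pi_0>0$.

So $\mathbb E\sigma(B_v+\lambda t)$ is within $\eta$, on $[0,1]$, of a polynomial $R$ of degree $d'=O(\lambda\log(1/\delta))$. Because $R$ is bounded by two on $[0,1]$, its coefficients are $2^{O(d')}$. Hence $|R^{(m)}|\le m!\,2^{O(d')}$ there.

Replace $G_v(q)$ by $\tilde G(q)=\mathbb ER\big(\sum_cw_cY_c/\lambda\big)$. This function is multilinear of degree at most $d'$. Its derivatives are averages of finite differences of $R$, so

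$$|\partial_T\tilde G(\bar q)|\le|T|!\,2^{O(d')}\prod_{c\in T}\frac{w_c}\lambda.$$

Distribute each monomial over its $|T|!$ orderings. The result is an expansion over tuples, with coefficients $2^{O(d')}$, in the variables

$$\frac{w_c(q_c-\bar q_c)}{\lambda}=\rho_cz_{M_c},\qquad\rho_c=\frac{w_c}{\lambda\pi\,\partial_cG_v(\bar q)}.$$

The assumption on $a_K$ gives $\sum_c\rho_ca_{M_c}\le\sum_cw_c/\lambda\le1$. By (F), the $\rho_c$ are within a factor $e^\lambda$ of one another. Hence $\rho_cA\le e^\lambda$ for every $c$. In the variables $z_{M_c}/A$, the coefficients are therefore at most $2^{O(d')}e^{\lambda d'}=\delta^{-O(\lambda^2)}\le\delta^{-O(r)}$. ∎

*Proof of Theorem 5.1.* Put $e_N=\|\hat z_N-z_N\|_2$. We show by induction that the table of $\hat z_N$ lies in $J_N$ and that

$$e_N\le\sum_KL_Ke_K+11n\eta.\tag{10}$$

The estimates of the children lie in the box. Lemma F.1 therefore gives

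$$\|z_N-F_N((\hat z_K)_K)\|_2\le\sum_KL_Ke_K+2n\eta.$$

*Features.* This step is the usual random feature argument (Rahimi and Recht, 2008). If $A=0$, then $F_N((\hat z_K)_K)$ is constant and is already represented. Otherwise, the degree-$m$ part of $\tilde F((\hat z_K)_K)$ is the expectation, over a random tuple, of $b_{K_1\dots K_m}$ times the corresponding feature. The features lie in $[-1,1]$.

Replacing these expectations by averages over $M$ tuples gives expected squared $L_2$ error at most $(d+1)\Lambda^2/M$. Take $M=\lceil100n(d+1)\Lambda^2/\eta^2\rceil$. By Markov's inequality, the error is at most $\eta$ except with probability $1/(100n)$.

*Regression.* For any function $\phi$ of $x_N$, the loss $\mathbb E(y-\mathbb Ey-\phi)^2$ equals $\|\phi-z_N\|_2^2$ plus a constant. So the fit is within $\sum_KL_Ke_K+(2n+3)\eta$ of $z_N$. Finding it is a convex quadratic program whose coefficients are estimated by statistical queries.

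*Calibration.* Clipping does not increase the error, and rounding adds at most $\eta$. The cells depend only on $x_N$, so the exact cell means form the function $\mathbb E[z_N\mid\text{cell}]$. This is the best approximation to $z_N$ that is constant on cells, and its values lie in $J_N$.

Each value returned in step c lies between zero and the exact cell mean, so it also lies in $J_N$. There are at most $3/\eta$ cells, so the cells declared rare have total probability at most $9\eta^2$. They add at most $3\eta$ to the error. On the other cells the value is within $2\eta$ of the exact mean.

The additive terms total at most $(2n+9)\eta\le11n\eta$, which proves (10). At a leaf, the calibration argument alone gives (10) with an empty sum.

The tree $\mathcal T$ has fewer than $2n$ nodes. Unrolling (10) and applying Lemma F.1,

$$e_{\mathrm{root}}\le2n\cdot\frac3\delta\cdot11n\eta=66n^2\delta^4\le\frac\varepsilon4.$$

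Adding the cost (3) of discarding inputs, and an error $\varepsilon/4$ in the estimate of $\mathbb Ey$, gives total error below $\varepsilon$.

There are fewer than $n$ internal nodes, so all feature draws succeed with probability at least $99/100$. Every step uses $\delta^{-O(r)}$ time and queries, with tolerance $\delta^{O(r)}$. Answering each query from fresh examples has the same polynomial cost, and all the answers can be made accurate with probability at least $99/100$. ∎
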